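\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}

\begin{center}
{\LARGE\bf The minimax rate for bootstrapping a dense Chung--Lu network with fixed weights is $n^{-3/4}$\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Tests for community structure are often calibrated by simulating from a fitted Chung--Lu model. Known bounds place the simulated networks within $O(n^{-1/2}\log n)$ of the true model in graph matching Wasserstein distance. How accurate can \emph{any} bootstrap be? We answer this for dense networks on $n$ nodes with non-random weights in a fixed interval $[a,b]\subset(0,1)$: the minimax rate is exactly $n^{-3/4}$. The usual spectral bootstrap has worst-case error of order at least $n^{-1/2}$, while a simple correction attains the optimal rate in $O(n^2)$ operations per replicate. Up to a logarithm, we also find the rate for rescaled Chung--Lu models down to constant expected degree, and for $\alpha$-H\"older kernels bounded away from $0$ and $1$ with $\alpha>1$ and fixed one-dimensional positions. In the latter case the exponent is $\min\{\alpha/(\alpha+1),3/4\}$. For dense random dot product graphs with fixed positions in the plane, the rate is $n^{-1/2}$.
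\end{abstract}

\section{Introduction}

A pattern in a network is judged by comparing it with networks from a null model. A standard choice is the Chung--Lu (CL) model \citep{CL}, which has heterogeneous degrees but no communities. Its weights are unknown, so the comparison networks must be produced from the single observed network. \citet{YS} use such a bootstrap to calibrate their expected edge density difference (\textsf{E2D2}) statistic. In their Lemmas 3.1 and 3.2, they bound its Wasserstein error by $O(n^{-1})$ for a dense Erd\H{o}s--R\'enyi (ER) null and by $O(n^{-1/2}\log n)$ for a dense CL null. They attribute the difference to estimating $n$ parameters instead of one. Since each weight is known only to within about $n^{-1/2}$, one might expect that only the logarithm can be removed.

To see why the exponent matters, consider the \textsf{E2D2} statistic itself. It is a maximum over community assignments, and the allowance for this maximization in the asymptotic cutoff of \citet{YS} has order $n^{-1/2}$ in a dense network with a fixed number of groups. A bootstrap error of that order is as large as the effect being calibrated.

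The closest earlier result is Theorem 5 of \citet{LL}, on which the CL bound above is based. They bootstrap random dot product graphs whose latent positions are drawn independently from an unknown distribution. There the rate $n^{-1/2}$ cannot be beaten, since even the expected edge density cannot be estimated faster. Fixed weights, as in \citet{YS}, do not have this obstruction. For fixed weights, \citet{SL} show that the plug-in bootstrap is biased and reduce the bias of a given statistic with a second level of resampling. \citet{GLZ} find optimal rates for estimating the labelled matrix of edge probabilities. None of these works determines how well the law of the \emph{unlabelled} network can be estimated when node parameters are fixed.

Our main contribution is to show that the optimal rate for the dense CL model, with weights in a fixed interval inside $(0,1)$, is $n^{-3/4}$. The reason is that only about $\sqrt n$ levels of weight can be told apart, so the unlabelled model behaves as if it had $\sqrt n$ parameters. First, we prove a lower bound for all bootstraps. Second, we construct a bootstrap that attains it. The construction adapts the idea of simulating given a sufficient statistic by holding the random numbers fixed and adjusting the parameter \citep{EL,LT}. It is also related to approximate co-sufficient sampling \citep{BJ}. The new difficulty is to control the error when every node has its own parameter. Finally, we determine how far the improvement extends to other null models.

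Section \ref{sec:risk} defines the risk and gives the lower bound. Section \ref{sec:boot} presents the corrected bootstrap and its theory. Other null models appear in Section \ref{sec:other}, and Section \ref{sec:disc} discusses what remains open.

\section{Bootstrap risk and lower bound}\label{sec:risk}

\subsection{Notation}

Networks are simple and undirected, with $n$ nodes and $N=\binom n2$ node pairs. We write $A\sim P$ when the $A_{ij}$, $i<j$, are independent $\mathsf{Bernoulli}(P_{ij})$ variables, and $D_i$ for the degree of node $i$. The mean of a statistic $f$ under a law $\mu$ is $\mu f$. For vectors in $\mathbb R^n$, let
\[
\|s\|_n=\frac1n\sum_i|s_i|,\qquad \ell(s,t)=\min_\sigma\frac1n\sum_i|s_i-t_{\sigma(i)}|,
\]
where $\sigma$ ranges over permutations. Positive constants $c,C$ may change from line to line and depend only on the fixed constants in the assumptions. All results are for sufficiently large $n$.

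\subsection{Risk of a bootstrap}

Let $\Ham(A,B)=\sum_{i<j}|A_{ij}-B_{ij}|$ and $B^\sigma_{ij}=B_{\sigma(i)\sigma(j)}$. The graph matching distance and its Wasserstein distance are
\[
d_{GM}(A,B)=\frac1N\min_\sigma\Ham(A,B^\sigma),\qquad W(\mu,\nu)=\inf\E\, d_{GM}(A,B),
\]
where the infimum is over couplings of $A\sim\mu$ and $B\sim\nu$. This is the distance $W_p$ of \citet{LL} and \citet{YS} with $p=1$. Since $W_p^p\le W$, our upper bounds also apply to $W_p^p$ for every $p\geq1$.

A \emph{bootstrap} is any rule assigning to the observed network $A$ a law $\hat Q_A$ from which replicates are drawn. The minimax risk over a class $\mathcal M$ of network laws is
\[
\risk(\mathcal M)=\inf_{\hat Q}\sup_{\mu\in\mathcal M}\E_{A\sim\mu}\,W(\hat Q_A,\mu).
\]
The distance is computed conditionally on $A$. Otherwise, returning $A$ as its own replicate would have no error.

\subsection{Lower bound}

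Let $\mu_\theta$ be the CL law with $P_{ij}=\rho\,\theta_i\theta_j$, and let $d=n\rho$, which is the order of the expected degrees. We use two assumptions.

\smallskip\noindent
{\it A1. The weights $\theta_i$ are non-random and lie in $[a,b]$, where $0<a<b<1$ are fixed and known.}\\
{\it A2. The scale $\rho=\rho_n$ is known and $1/n\le\rho\le1$.}
\smallskip

\noindent
A1 keeps the degrees comparable but allows any arrangement of weights in the interval. A2 covers everything from constant degree to the dense case $\rho=1$. Write $\mathrm{CL}_\rho=\{\mu_\theta:\theta\in[a,b]^n\}$.

\begin{theorem}\label{thm:lower}
Under A1 and A2, $\risk(\mathrm{CL}_\rho)\ge c\rho\, n^{-1/2}d^{-1/4}$. In particular, $\risk(\mathrm{CL}_1)\ge cn^{-3/4}$.
\end{theorem}

All proofs are collected after the references. For this one, we split the nodes into about $\sqrt d$ groups with separated degrees and perturb the common weight of each group by an amount that cannot be reliably detected. Relabelling cannot cancel the errors in different groups, so they add. With a single group, the same argument shows that the ER rate $n^{-1}$ of \citet{YS} is optimal.

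Their CL bootstrap, on the other hand, stays well above the lower bound. It uses the spectral weights $\theta^{\rm sp}=|\hat\lambda|^{1/2}\hat u$, where $(\hat\lambda,\hat u)$ is the leading eigenpair of $A$. We truncate fitted probabilities to $[0,1]$.

\begin{proposition}\label{prop:plug}
Let $\rho=1$ and let all weights equal a fixed number in $[a,b]$. Let $\hat Q_A$ generate a CL network from $\theta^{\rm sp}$, either directly or after resampling its entries with replacement. Then $W(\hat Q_A,\mu_\theta)\ge cn^{-1/2}$ with probability tending to one.
\end{proposition}

The fitted weights already contain the noise of the observed degrees, and simulating from them adds a second copy. This suggests removing the second copy, which we do next.

\section{Corrected bootstrap}\label{sec:boot}

\subsection{Algorithm}

Throughout this section $\rho=1$. Let $J=[a/2,(1+b)/2]$ and let $[s]$ denote coordinatewise projection onto $J$. Put $g(x,y)=1/\{x(1-xy)\}$ and, for $s\in J^n$,
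\[
I_i(s)=\sum_{j\ne i}s_j\,g(s_i,s_j),\qquad w_{ij}(s)=\frac{g(s_i,s_j)}{I_i(s)},\qquad
e_i(s,A)=\sum_{j\ne i}w_{ij}(s)(A_{ij}-s_is_j).
\]
Here $I_i$ is the Fisher information for weight $i$, and $e_i$ is the score divided by this information. Given independent $\mathsf{Uniform}(0,1)$ variables $U=(U_{ij})_{i<j}$, let $G(s)$ be the network with entries $\one(U_{ij}\le s_is_j)$.

Algorithm \ref{alg} first estimates the weights by one scoring step. For each replicate, it simulates a trial network and measures how far each node has moved from its fitted weight. It then subtracts this amount and simulates again \emph{with the same uniforms}. Each replicate takes $O(n^2)$ operations.

\begin{algorithm}[h]
\caption{Corrected bootstrap}\label{alg}
{\bf Result:} replicate $A^*$\\
{\bf Input:} adjacency matrix $A$
\begin{enumerate}\itemsep0pt
\item Set $\tilde\theta_i=[D_i/\hat S]$, where $\hat S=\max\{(\sum_jD_j)^{1/2},\,an/2\}$.
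\item Set $\hat\theta=[\tilde\theta+e(\tilde\theta,A)]$.
\item Draw fresh uniforms $U$ and form the trial network $G(\hat\theta)$.
\item Return $A^*=G\big([\hat\theta-e(\hat\theta,G(\hat\theta))]\big)$.
\end{enumerate}
\end{algorithm}

\subsection{Bootstrap theory}

Let $R_s$ be the law of $G([s-e(s,G(s))])$, so the bootstrap law is $R_{\hat\theta}$. Let $\zeta_i\sim\mathsf N(0,1/I_i(\theta))$ be independent of each other and of $A$ and $U$. The following three lemmas assume A1 and $\rho=1$. The first compares the estimate with an independent Gaussian version of itself. They differ by about $n^{-1/2}$ at each node, but by much less after sorting.

\begin{lemma}\label{lem:sort}
If $A\sim\mu_\theta$, then $\E\,\ell(\hat\theta,[\theta+\zeta])\le Cn^{-3/4}$.
\end{lemma}

\begin{lemma}\label{lem:stable}
For all $s,t\in J^n$, $W(R_s,R_t)\le C\{\ell(s,t)+n^{-1}\log n\}$.
\end{lemma}

\begin{lemma}\label{lem:swap}
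The mixture $\bar R_\theta=\E_\zeta R_{[\theta+\zeta]}$ satisfies $W(\bar R_\theta,\mu_\theta)\le Cn^{-3/4}$.
\end{lemma}

Lemma \ref{lem:swap} is the main step. Exchanging the score noise of a network for fresh Gaussian noise changes about $n^{3/2}$ edges. By comparing the exchange with its reversal, we show that it nevertheless changes the \emph{law} by only $O(\sqrt n)$ in relative entropy. Together, the lemmas give the optimal rate.

\begin{theorem}\label{thm:main}
Under A1 with $\rho=1$, Algorithm \ref{alg} satisfies
\[
\sup_{\theta\in[a,b]^n}\E\,W(R_{\hat\theta},\mu_\theta)\le Cn^{-3/4}.
\]
Consequently, $cn^{-3/4}\le\risk(\mathrm{CL}_1)\le Cn^{-3/4}$.
\end{theorem}

The theorem applies to every statistic that is Lipschitz in $d_{GM}$. An example is the maximized \textsf{E2D2} statistic, whose bootstrap theory \citet{YS} leave open. Fix $K\ge2$ and a small $\beta>0$, and let
\[
\tilde T(A)=\max_{\boldsymbol c}\frac{\hat p_{\rm in}(\boldsymbol c)-\hat p_{\rm out}(\boldsymbol c)}{K\max(\hat p,a^2/8)}.
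\]
Here $\hat p_{\rm in}$, $\hat p_{\rm out}$ and $\hat p$ are the within-group, between-group and overall edge densities. The maximum is over assignments to $K$ groups with at least $\beta N$ pairs of each kind. The floor on $\hat p$ is active only with exponentially small probability.

\begin{corollary}\label{cor}
Assume A1 and $\rho=1$, and fix $u\in(0,1)$. Let $q$ and $\hat q$ be the $u$-quantiles of $\tilde T$ under $\mu_\theta$ and $R_{\hat\theta}$. Then $\E|\hat q-q|\le Cn^{-3/4}$, uniformly in $\theta$.
\end{corollary}

Thus the null cutoff is located well within the $n^{-1/2}$ scale discussed in the introduction.

\section{Other null models}\label{sec:other}

We now ask which features of the dense CL model are responsible for the improvement.

\paragraph{Sparse Chung--Lu model:}
The lower bound remains sharp, up to a logarithm, at every density allowed by A2.

\begin{theorem}\label{thm:sparse}
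Under A1 and A2,
\[
c\rho\,n^{-1/2}d^{-1/4}\le\risk(\mathrm{CL}_\rho)\le C\rho\,n^{-1/2}d^{-1/4}\log n.
\]
\end{theorem}

\paragraph{Smooth kernel models:}
Fix $\alpha>1$, $L\ge1$ and $0<\tau\le1/4$. Let $\mathcal K_\alpha$ contain the models $P_{ij}=\kappa(\xi_i,\xi_j)$ with unknown non-random positions $\xi_i\in[0,1]$ and an unknown symmetric $\alpha$-H\"older kernel $\kappa:[0,1]^2\to[\tau,1-\tau]$. By this we mean that, for $r=\lceil\alpha\rceil-1$, derivatives of order at most $r$ are bounded by $L$, and those of order $r$ are $(\alpha-r)$-H\"older with constant $L$. No identifiability condition is imposed.

\begin{theorem}\label{thm:kernel}
For $\alpha>1$ and $\chi=\min\{\alpha/(\alpha+1),\,3/4\}$,
\[
cn^{-\chi}\le\risk(\mathcal K_\alpha)\le Cn^{-\chi}\log n.
\]
\end{theorem}

For the labelled matrix $P$, the optimal root mean squared error stops improving at $\alpha=1$, where it is $(\log n/n)^{1/2}$ \citep{GLZ}. For the unlabelled law, smoothness keeps helping until $\alpha=3$. The upper bounds in these two theorems combine a covering by moment matching, as used for mixtures by \citet{GV} and locally by \citet{HJW}, with the minimum distance method of \citet{Ya}.

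\paragraph{Random dot product graphs:}
Let $\mathcal D_2$ contain the models $P_{ij}=\langle x_i,x_j\rangle\in[0.05,0.95]$ with non-random $x_i\in\mathbb R^2$. The plane has room for order $n$ distinguishable positions, and the improvement disappears.

\begin{theorem}\label{thm:rdpg}
$cn^{-1/2}\le\risk(\mathcal D_2)\le Cn^{-1/2}$.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have shown that the CL bootstrap rate of \citet{YS} can be improved to $n^{-3/4}$ and no further, for dense networks satisfying A1. In each of the ER, CL and planar dot product models, the optimal number of edge edits is, up to at most a logarithm, the square root of the number of edges times the number of distinguishable node types. The ER model has one type, the dense CL model has about $\sqrt n$, and the planar model has about $n$.

Several questions remain. Corollary \ref{cor} bounds the error of the cutoff but does not give a test of exact asymptotic level, because $\tilde T$ fluctuates by only $O(n^{-1})$. Theorems \ref{thm:sparse} and \ref{thm:kernel} have logarithmic gaps, and their estimators are not computationally efficient. Heavy-tailed weights fall outside A1. Finally, our results are theoretical, and the finite-sample behavior of Algorithm \ref{alg} remains to be studied.

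\section*{Technical Proofs}

\subsection*{Preliminary facts}

Call a statistic \emph{$L_0$-stable} if it is invariant under relabelling and changes by at most $L_0$ when one edge is flipped. When $A\sim P$, write $X=A-P$.

\medskip\noindent{\bf F1.} By Kantorovich duality, $NW(\mu,\nu)=\max|\mu f-\nu f|$ over $1$-stable $f$. In particular, $W$ is a pseudometric and is convex in each argument. It is at most the total variation distance. Coupling through common uniforms shows that models $P$ and $P'$ are within $N^{-1}\sum_{i<j}|P_{ij}-P'_{ij}|$.

\medskip\noindent{\bf F2} \citep{Ma}. If $\mu$ has independent edges, any law $\nu$ can be coupled to $\mu$ with $\E\,\Ham\le\{N\KL(\nu\|\mu)/2\}^{1/2}$.

\medskip\noindent{\bf F3} \citep{Go}. If $Y$ is a sum of independent centered variables bounded by $h$, and $Z$ is centered normal with the same variance, then $\int|\PP(Y\le x)-\PP(Z\le x)|\,dx\le Ch$.

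\medskip\noindent{\bf F4.} If all $P_{ij}\le\rho$ and $f$ is $1$-stable, then $\Var f(A)\le N\rho$ and $\E e^{\lambda(f(A)-\E f(A))}\le e^{\lambda^2N\rho}$ for $|\lambda|\le1$. Indeed, the edge-exposure martingale has increments $h_{ij}X_{ij}$ with predictable $|h_{ij}|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$.

\medskip\noindent{\bf F5.} If $f_i$ depends only on row $i$ of $A$, then $\Var(\sum_if_i)\le2\sum_i\Var f_i$. To see this, expand in the orthonormal basis of products of standardized edges. Each nonconstant basis element occurs in at most two of the $f_i$.

\medskip\noindent{\bf F6.} Fix $i$. Let $h_j$, $j\ne i$, be functions of $A$ and of independent auxiliary variables. Suppose that $\E h_j^2\le C/n$ and that flipping one edge changes each $h_j$ by at most $C/n$. Then $\E(\sum_jh_jX_{ij})^2=O(1)$.

For the proof, replace each $h_j$ by its value at $A_{ij}=0$. This changes the sum by $O(1)$ and preserves the hypotheses. The diagonal terms of the square then contribute $O(1)$. For $j\ne k$, condition on everything except $A_{ij}$ and $A_{ik}$. The variables $h_kX_{ij}$ and $h_jX_{ik}$ become independent, each with mean $O(1/n)$. Hence the off-diagonal terms also contribute $O(1)$.

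\medskip\noindent{\bf F7.} With $F_s(x)=\#\{i:s_i\le x\}$, matching in sorted order gives $\ell(s,t)=n^{-1}\int|F_s-F_t|$.

\medskip\noindent{\bf F8} (a form of Assouad's lemma). Consider laws $\mu_\omega$, $\omega\in\{0,1\}^M$, and statistics $f_1,\dots,f_M$ such that every signed sum $\sum_k\pm f_k$ is $L_0$-stable. Suppose that whenever $\omega,\omega'$ differ only in coordinate $k$,
\[
|\mu_\omega f_k-\mu_{\omega'}f_k|\ge h\quad\text{and}\quad\KL(\mu_\omega\|\mu_{\omega'})\le1/2.
\]
Then the minimax risk over these laws is at least $Mh/(4L_0N)$.

Indeed, F1 gives $L_0NW(\hat Q_A,\mu_\omega)\ge\sum_k|\hat Q_Af_k-\mu_\omega f_k|$. By Pinsker's inequality, $\mu_\omega$ and $\mu_{\omega'}$ share mass at least $1/2$. The expectations of the $k$th error under these two laws therefore sum to at least $h/2$. Now average over $\omega$ and sum over $k$.

\medskip
We bound the divergence between $\mathsf{Bernoulli}(p)$ and $\mathsf{Bernoulli}(p')$ by $(p-p')^2/\{p'(1-p')\}$. We also use the standard bound $\E\|X\|_{\rm op}\le C\sqrt n$.

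\subsection*{Theorem \ref{thm:lower}}

For a small constant $0<c_0\le b-a$, set
\[
M=\max\Big\{1,\Big\lfloor\frac{a(b-a)\sqrt d}{16}\Big\rfloor\Big\},\quad m=\Big\lfloor\frac nM\Big\rfloor,\quad
\epsilon=\frac{c_0}{\sqrt{md}},\quad t_k=a+\frac{(k-1)(b-a)}M.
\]
Choose disjoint groups $V_1,\dots,V_M$ of size $m$. In model $\omega$, nodes of $V_k$ have weight $t_k+\omega_k\epsilon$, and any remaining nodes have weight $a$. All weights lie in $[a,b]$ because $M\le\sqrt d$. Flipping $\omega_k$ changes at most $mn$ probabilities, each by at most $2\rho\epsilon$. The divergence is thus at most $4c_0^2/\{a^2(1-b^2)\}$, which is at most $1/2$ for small $c_0$.

Let $S\ge an$ be the total weight at $\omega=0$, and let $\psi_k$ be the projection onto the interval with center $\rho St_k$ and half-length $8\sqrt d$. These intervals have disjoint interiors. With $f_k(A)=\sum_i\psi_k(D_i)$, every signed sum of the $f_k$ is therefore $2$-stable.

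Now raise $\omega_k$ continuously from $0$ to $1$. Then
\[
\frac{\partial}{\partial\omega_k}\mu_\omega f_k
=\sum_i\sum_{j\ne i}\frac{\partial P_{ij}}{\partial\omega_k}\,
\E\{\psi_k(D_i-A_{ij}+1)-\psi_k(D_i-A_{ij})\},
\]
and every term is nonnegative. Take $i\in V_k$. The derivative of $P_{ij}$ is at least $\rho a\epsilon$. The variable $D_i-A_{ij}$ has variance at most $d$ and mean in $[\rho St_k-2,\ \rho St_k+2d\epsilon]$, hence within $2\sqrt d$ of $\rho St_k$. By Chebyshev's inequality, the expectation in the display is at least $3/4$. So flipping $\omega_k$ changes $\mu_\omega f_k$ by at least $\frac34m(n-1)\rho a\epsilon\ge c\sqrt{md}$. By F8,
\[
\risk(\mathrm{CL}_\rho)\ge\frac{cM\sqrt{md}}{N}\ge\frac{c\sqrt{ndM}}{N}\ge c\rho\,n^{-1/2}d^{-1/4}.\qquad\square
\]

\subsection*{Proposition \ref{prop:plug}}

Let $p$ be the common edge probability, $v=p(1-p)$ and $u=n^{-1/2}(1,\dots,1)^T$. Write $A=np\,uu^T+E$, so that $\|E\|_{\rm op}=O_p(\sqrt n)$ and $u^TEu=O_p(1)$. The Davis--Kahan inequality gives $\|\hat u-u\|_2=O_p(n^{-1/2})$ for the appropriate sign. It follows that
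\[
u^T\hat u=1+O_p(n^{-1}),\qquad\hat\lambda=np+O_p(1),\qquad\|A(\hat u-u)\|_2=O_p(1).
\]
Since $\theta^{\rm sp}=\hat\lambda^{-1/2}A\hat u$, the weights $s_i=D_i/(n\sqrt p)$ satisfy $\|\theta^{\rm sp}-s\|_2=O_p(n^{-1/2})$. By F1, replacing $\theta^{\rm sp}$ by $s$ moves either bootstrap law by $O_p(n^{-1})$. We make this replacement.

With or without resampling, the weights are uniformly $\sqrt p+o_p(1)$, and their sum is $n\sqrt p$ up to an error whose conditional $L^2$ norm is $O_p(1)$. Given the weights, a node of weight $s_i$ thus has expected degree $D_i+O_p(1)$ and degree variance $nv\{1+o_p(1)\}$, uniformly in $i$.

Consider the $2$-stable statistic $f(A)=\sum_i|D_i-np|$. Let $Z,Z'$ be independent standard normals and $h(z)=\E|z+Z|$. By F3 and F5,
\[
\frac{\hat Q_Af}{n\sqrt{nv}}=\frac1n\sum_ih\Big(\frac{D_i-np}{\sqrt{nv}}\Big)+o_p(1)\ \longrightarrow\ \E|Z+Z'|=\sqrt2\,\E|Z|
\]
in probability, whereas $\mu_\theta f/(n\sqrt{nv})\to\E|Z|$. The result follows from F1. $\square$

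\subsection*{Lemma \ref{lem:sort}}

Uniformly for $s\in J^n$, we have $cn\le I_i(s)\le Cn$, $w_{ij}(s)\le C/n$ and $\sum_jw_{ij}(s)s_j=1$. Also, $e_i(\theta,A)$ is centered with variance $1/I_i(\theta)$.

\emph{Step 1: expansion of the estimator.} Let $S=\sum_j\theta_j$ and $u=\tilde\theta-\theta$. The difference $|\hat S-S|\le|\sum_jD_j-S^2|/S$ has bounded second moment. Since $D_j=\theta_jS-\theta_j^2+\sum_kX_{jk}$, we get
\begin{equation}\label{eq:pilot}
u_j=S^{-1}\sum_kX_{jk}+r_j,\qquad\E r_j^2\le Cn^{-2}.
\end{equation}
The projection is absorbed in $r_j$, because $\theta_j+S^{-1}\sum_kX_{jk}$ leaves $J$ with exponentially small probability. In particular, $\E u_j^2\le C/n$.

Put $h_j=g(\tilde\theta_i,\tilde\theta_j)-g(\theta_i,\theta_j)$, so $|h_j|\le C(|u_i|+|u_j|)$. Substituting $A_{ij}-\tilde\theta_i\tilde\theta_j=X_{ij}-u_i\tilde\theta_j-\theta_iu_j$ gives
\[
I_i(\tilde\theta)\{\tilde\theta_i+e_i(\tilde\theta,A)-\theta_i\}
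=I_i(\theta)e_i(\theta,A)+\sum_{j\ne i}h_jX_{ij}-\theta_i\sum_{j\ne i}h_ju_j-\theta_i\sum_{j\ne i}g(\theta_i,\theta_j)u_j.
\]
Each of the three sums has bounded first absolute moment. For the first, use F6, noting that one edge changes each $\tilde\theta_j$ by at most $C/n$. For the second, use Cauchy--Schwarz. By \eqref{eq:pilot}, the third is a linear form in $X$ with coefficients $O(1/n)$, plus a remainder of bounded $L^2$ norm. Moreover, $|I_i(\theta)/I_i(\tilde\theta)-1|\le C(|u_i|+\|u\|_n)$ has $L^2$ norm $O(n^{-1/2})$. With $Y=\theta+e(\theta,A)$, it follows that
\[
\E\|\hat\theta-[Y]\|_n\le C/n.
\]

\emph{Step 2: sorting.} Let $Y'=\theta+\zeta$. By F7, $n\,\ell([Y],[Y'])=\int_J|F_Y-F_{Y'}|$. Each $Y_i$ depends only on row $i$, so F5 gives
\[
\int\Var F_Y(x)\,dx\le2\sum_i\int\PP(Y_i\le x)\PP(Y_i>x)\,dx\le2\sum_i\E|Y_i-\theta_i|\le C\sqrt n.
\]
By Cauchy--Schwarz, $\E\int_J|F_Y-\E F_Y|\le Cn^{1/4}$. The same holds for $Y'$. Applying F3 to each $Y_i-\theta_i$ with $h=C/n$ gives $\int|\E F_Y-\E F_{Y'}|\le C$. Hence $\E\,\ell([Y],[Y'])\le Cn^{-3/4}$, and Step 1 completes the proof. $\square$

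\subsection*{Lemma \ref{lem:stable}}

We first show that for any random $s,t\in J^n$, even ones depending on $U$,
\begin{equation}\label{eq:unif}
N^{-1}\E\,\Ham(G(s),G(t))\le C\{\E\|s-t\|_n+n^{-1}\log n\}.
\end{equation}
For fixed $x,y\in\{0,1/n,\dots,1\}^n$, the variable $\Ham(G(x),G(y))$ is a sum of independent indicators with mean at most $n^2\|x-y\|_n$. Therefore $\E\exp\{\Ham(G(x),G(y))-2n^2\|x-y\|_n\}\le1$, and Jensen's inequality gives
\[
\E\max_{x,y}\{\Ham(G(x),G(y))-2n^2\|x-y\|_n\}\le2n\log(n+1).
\]
Obtain $x$ by rounding the coordinatewise minimum of $s,t$ down to the grid, and $y$ by rounding their maximum up. Both $G(s)$ and $G(t)$ lie between $G(x)$ and $G(y)$, and $\|x-y\|_n\le\|s-t\|_n+2/n$. This proves \eqref{eq:unif}.

Next, take non-random $s,t$ and put $r_{ij}=|s_i-t_i|+|s_j-t_j|+\|s-t\|_n\le3$. Then $|w_{ij}(s)-w_{ij}(t)|\le Cr_{ij}/n$ and $\PP\{G(s)_{ij}\ne G(t)_{ij}\}\le r_{ij}$. Thus $e_i(s,G(s))-e_i(t,G(t))$ is a sum over $j$ of independent centered terms with variances at most $Cr_{ij}/n^2$. Averaging over $i$,
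\begin{equation}\label{eq:score}
\E\|e(s,G(s))-e(t,G(t))\|_n\le C(\|s-t\|_n/n)^{1/2}\le C(\|s-t\|_n+1/n).
\end{equation}
Applying \eqref{eq:unif} to the two corrected weight vectors proves the lemma with $\|s-t\|_n$ in place of $\ell(s,t)$. Permuting $t$ only relabels $R_t$, so we may minimize over permutations. $\square$

\subsection*{Lemma \ref{lem:swap}}

Write $e(\cdot)=e(\theta,\cdot)$, $I_i=I_i(\theta)$, $w_{ij}=w_{ij}(\theta)$, $P_{ij}=\theta_i\theta_j$ and $v_{ij}=P_{ij}(1-P_{ij})$. Let $\langle x,y\rangle_I=\sum_iI_ix_iy_i$, with norm $\|\cdot\|_I$. In this proof, set
\[
A=G(\theta),\qquad\delta=\zeta-e(A),\qquad t=[\theta+\delta],\qquad B=G(t),\qquad\Delta_{ij}=t_it_j-P_{ij}.
\]
Every fixed $L^q$ norm of $\delta_i$ and $\Delta_{ij}$ is $O(n^{-1/2})$. By Hoeffding's inequality and the Gaussian tail, $t=\theta+\delta$ outside an event of probability $Ce^{-cn}$. All variables below have moments bounded by powers of $n$, so using $t=\theta+\delta$ inside expectations causes exponentially small errors.

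\emph{Step 1: reduction to relative entropy.} Let $s=[\theta+\zeta]$, so that $G([s-e(s,G(s))])$ has law $\bar R_\theta$. Since $\E\|s-\theta\|_n\le Cn^{-1/2}$, the first inequality in \eqref{eq:score}, applied given $\zeta$, yields
\[
\E\big\|[s-e(s,G(s))]-t\big\|_n\le Cn^{-3/4}.
\]
By \eqref{eq:unif}, the law $\nu$ of $B$ satisfies $W(\bar R_\theta,\nu)\le Cn^{-3/4}$. By F2, it remains to prove that $\KL(\nu\|\mu_\theta)\le C\sqrt n$.

\emph{Step 2: reversal.} We compare the move from $A$ to $B$ with a reverse move, as in a Metropolis--Hastings ratio. Let $\varphi$ be the density of $\zeta$. For non-random $z\in\mathbb R^n$, let $\Gamma_z(x,y)=\PP\{G(\theta)=x,\ G([\theta+z])=y\}$. Given $A$, the vector $\delta$ is independent of $U$. So $(A,\delta,B)$ has density
\[
p(x,z,y)=\varphi(z+e(x))\,\Gamma_z(x,y).
\]
Define
\[
q(x,z,y)=\mu_\theta(y)\,\varphi(e(y)-z)\,\frac{\Gamma_z(x,y)}{\mu_{[\theta+z]}(y)}.
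\]
Summing over $x$ and then integrating over $z$ shows that $q$ is a probability density with last marginal $\mu_\theta$. By the data processing inequality,
\begin{equation}\label{eq:dp}
\KL(\nu\|\mu_\theta)\le\KL(p\|q)=\E\Big\{\log\frac{\mu_t(B)}{\mu_\theta(B)}+\tfrac12\|e(B)-\delta\|_I^2-\tfrac12\|\zeta\|_I^2\Big\}.
\end{equation}
Given $(A,\zeta)$, the differences $B_{ij}-A_{ij}$ are independent, are nonzero with probability at most $C|\Delta_{ij}|$, and have means
\begin{equation}\label{eq:mean}
\Delta_{ij}^+\frac{1-A_{ij}}{1-P_{ij}}-\Delta_{ij}^-\frac{A_{ij}}{P_{ij}}=\Delta_{ij}-h_{ij}X_{ij},
\qquad h_{ij}=\frac{\Delta_{ij}^+}{1-P_{ij}}+\frac{\Delta_{ij}^-}{P_{ij}},
\end{equation}
where $\Delta^\pm$ denote positive and negative parts.

\emph{Step 3: the likelihood ratio.} Let $Y_{ij}=B_{ij}-P_{ij}$. Pair $ij$ contributes $\log(1+\Delta_{ij}Y_{ij}/v_{ij})$, and the argument of this logarithm is bounded away from zero. Expand to second order, using
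\[
Y_{ij}^2=v_{ij}+(1-2P_{ij})Y_{ij},\qquad\Delta_{ij}=\theta_j\delta_i+\theta_i\delta_j+\delta_i\delta_j,\qquad\theta_j/v_{ij}=I_iw_{ij}.
\]
The result is
\[
\log\frac{\mu_t(B)}{\mu_\theta(B)}=\langle\delta,e(B)\rangle_I-\tfrac12\|\delta\|_I^2+\sum_{i<j}r_{ij}.
\]
Up to $O(|\delta_i|^3+|\delta_j|^3)$, the remainder $r_{ij}$ is a linear combination, with bounded non-random coefficients, of
\[
\delta_i\delta_j,\qquad\delta_i\delta_jY_{ij},\qquad\delta_i^2Y_{ij},\qquad\delta_j^2Y_{ij}.
\]
Each of these has mean $O(n^{-3/2})$. To check this, first replace $Y_{ij}$ by $X_{ij}$, at a cost of at most $C\E\{(\delta_i^2+\delta_j^2)|\Delta_{ij}|\}=O(n^{-3/2})$. Then delete from $\delta_i$ and $\delta_j$ their terms in $X_{ij}$. Those terms are $O(1/n)$, so the cost is again $O(n^{-3/2})$. The two modified variables and $X_{ij}$ are independent and centered, so all four means are now zero. Hence $\sum_{i<j}\E r_{ij}=O(\sqrt n)$.

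Substitute in \eqref{eq:dp}. The terms involving $\delta$ cancel, leaving $\frac12\|e(B)\|_I^2-\frac12\|\zeta\|_I^2$ and the remainder. With $\eta=e(B)-\zeta$,
\begin{equation}\label{eq:eta}
\KL(\nu\|\mu_\theta)\le\E\langle\zeta,\eta\rangle_I+\tfrac12\E\|\eta\|_I^2+C\sqrt n.
\end{equation}

\emph{Step 4: the size of $\eta$.} We have $\eta_i=\sum_jw_{ij}(B_{ij}-A_{ij})-\delta_i$, so
\[
\E\,\Var(\eta_i\mid A,\zeta)\le Cn^{-2}\sum_j\E|\Delta_{ij}|\le Cn^{-3/2}.
\]
Using \eqref{eq:mean}, $\Delta_{ij}=\theta_j\delta_i+t_i\delta_j$ and $\sum_jw_{ij}\theta_j=1$,
\[
\E(\eta_i\mid A,\zeta)=t_i\sum_jw_{ij}\delta_j-\sum_jw_{ij}h_{ij}X_{ij}.
\]
The first sum is a linear form with coefficients $O(n^{-1})$ on the $\zeta_j$ and $O(n^{-2})$ on the $X_{jk}$, so its $L^2$ norm is $O(n^{-1})$. The second has $L^2$ norm $O(n^{-1})$ by F6 applied to $nw_{ij}h_{ij}$, since flipping one edge of $A$ changes each $\delta_k$ by at most $C/n$. Therefore $\E\eta_i^2\le Cn^{-3/2}$ and $|\E\zeta_i\eta_i|\le Cn^{-3/2}$. As $\sum_iI_i\le Cn^2$, the right side of \eqref{eq:eta} is $O(\sqrt n)$. $\square$

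\subsection*{Theorem \ref{thm:main} and Corollary \ref{cor}}

By convexity and the triangle inequality,
\[
W(R_{\hat\theta},\mu_\theta)\le\E_\zeta W(R_{\hat\theta},R_{[\theta+\zeta]})+W(\bar R_\theta,\mu_\theta).
\]
The first term has mean $O(n^{-3/4})$ by Lemmas \ref{lem:sort} and \ref{lem:stable}, and Lemma \ref{lem:swap} bounds the second. Theorem \ref{thm:lower} supplies the lower bound.

For the corollary, $N\tilde T$ is $C$-stable. Let $m=\mu_\theta\tilde T$. By F4, $\mu_\theta|\tilde T-m|\le C/n$. By F1, $R_{\hat\theta}|\tilde T-m|\le C/n+CW(R_{\hat\theta},\mu_\theta)$. Markov's inequality places the $u$-quantile of any variable $Y$ within $\E|Y-m|/\min(u,1-u)$ of $m$. Apply this to both laws and take expectations. $\square$

\subsection*{Upper bounds in Theorems \ref{thm:sparse} and \ref{thm:kernel}}

We treat both models in the form $P_{ij}=\rho\kappa(\xi_i,\xi_j)$. For the CL model, $\kappa(x,y)=\{a+(b-a)x\}\{a+(b-a)y\}$, and we set $k=1$, $\kappa'=\kappa$ and $\epsilon_0=0$.

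For $\mathcal K_\alpha$, we have $\rho=1$ and set $k=\lceil n^{1/(\alpha+1)}\rceil$. On each cell of the regular $k\times k$ grid, let $\kappa'$ be the Taylor polynomial of $\kappa$ of degree $\lceil\alpha\rceil-1$ at the center, with coefficients rounded to multiples of $1/n$. Then $\|\kappa-\kappa'\|_\infty\le\epsilon_0=Cn^{-\alpha/(\alpha+1)}$.

In both cases, $\kappa'$ is symmetric, has bounded coefficients, is bounded away from $0$ and $1$, and has at most $\exp(Ck^2\log n)$ possible values as a function. Subdivide the $k$ intervals into at most $C\sqrt d$ windows $V$ of length $|V|\le d^{-1/2}$. Let $n_V$ be the number of positions in $V$.

\emph{Step 1: resampling within windows.} Redraw each position independently from the empirical law of the positions in its window, obtaining $\xi^*$. For $x\in V$, the difference $F_{\xi^*}(x)-F_\xi(x)$ is a centered binomial variable with variance at most $n_V$. By F7 and Cauchy--Schwarz,
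\[
\E\,\ell(\xi,\xi^*)\le\frac1n\sum_V|V|\sqrt{n_V}\le n^{-1/2}\Big(\sum_V|V|^2\Big)^{1/2}\le n^{-1/2}d^{-1/4}.
\]
Since $\kappa$ is Lipschitz, the true law $\mu$ is within $C\rho(n^{-1/2}d^{-1/4}+\epsilon_0)$ of the mixture law generated by $\xi^*$ and $\rho\kappa'$.

\emph{Step 2: a finite cover.} In a window with midpoint $x_V$, write positions as $x_V+zd^{-1/2}$ with $|z|\le1$. Classify the mixture laws by $\kappa'$, the counts $n_V$, and the first $\lceil3\log_2n\rceil$ moments of $z$ in each occupied window, rounded to multiples of $n^{-3}$. The logarithm of the number of classes is at most
\[
H=C(k^2\log n+\sqrt d\log^2n).
\]

We claim that two laws in one class are within $Cn^{-2}$. Relabel so that each node has the same window in both. Consider one node and condition on all other positions. Its row has law $Q_z=\bigotimes_j\mathsf{Bernoulli}(p_j(z))$, where each $p_j$ is a polynomial. For complex $|z|\le2$, we have $|p_j(z)-p_j(0)|\le C\rho d^{-1/2}$. Hence
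\[
\Big(\sum_y|Q_z(y)|\Big)^2\le\sum_y\frac{|Q_z(y)|^2}{Q_0(y)}
=\prod_j\Big(1+\frac{|p_j(z)-p_j(0)|^2}{p_j(0)\{1-p_j(0)\}}\Big)\le e^{Cn\rho/d}=e^C.
\]
By Cauchy's formula, the coefficient of $z^r$ in $Q_z$ has $\ell_1$ norm at most $C2^{-r}$. Switching this node from one position law to the other thus changes the network law by at most $Cn^{-3}$ in total variation. Switching all $n$ nodes in turn proves the claim.

One representative from each class now forms a set $\mathcal Q$ with $\log|\mathcal Q|\le H$. Every true law is within $r_0=C\rho(n^{-1/2}d^{-1/4}+\epsilon_0)$ of some $Q_0\in\mathcal Q$.

\emph{Step 3: selection.} For each pair in $\mathcal Q$, choose a $1$-stable statistic attaining the maximum in F1, and let $\mathcal F$ be the collection. Let $\hat Q_A\in\mathcal Q$ minimize $\max_{f\in\mathcal F}|Qf-f(A)|$. Put $Z=N^{-1}\max_{f\in\mathcal F}|f(A)-\mu f|$. Then
\[
W(\hat Q_A,Q_0)\le\frac2N\max_{f\in\mathcal F}|Q_0f-f(A)|\le2r_0+2Z.
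\]
By F4, $N\E Z\le\lambda^{-1}\log(2|\mathcal F|)+\lambda N\rho$ for $0<\lambda\le1$. Since $H\le CN\rho$, optimizing gives $\E Z\le C\rho\{H/(nd)\}^{1/2}$. The risk is therefore at most
\[
3r_0+2\E Z\le C\rho\Big\{n^{-1/2}d^{-1/4}\log n+\epsilon_0+k\Big(\frac{\log n}{nd}\Big)^{1/2}\Big\},
\]
which gives both upper bounds. $\square$

\subsection*{Lower bounds in Theorems \ref{thm:sparse} and \ref{thm:kernel}}

The first is Theorem \ref{thm:lower}. That theorem also gives $\risk(\mathcal K_\alpha)\ge cn^{-3/4}$, because $\mathcal K_\alpha$ contains $\mathrm{CL}_1$ with $[a,b]=[1/2,3/4]$. It remains to prove the bound $cn^{-\alpha/(\alpha+1)}$.

Let $k=\lceil n^{1/(\alpha+1)}\rceil$, $\epsilon=c_0k^{-\alpha}$ and $x_r=(r-1/2)/k$. Fix labels $z^0\in\{1,\dots,k\}^n$ with class sizes differing by at most one, and place node $i$ at $x_{z_i^0}$. Let $\kappa_0(x,y)=1/3+(x+y)/6$. Take a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. For a symmetric $k\times k$ sign matrix $\omega$, let
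\[
\kappa_\omega(x,y)=\kappa_0(x,y)+\epsilon\sum_{r,r'}\omega_{rr'}\psi(k(x-x_r))\psi(k(y-x_{r'})).
\]
For small $c_0$, the resulting laws $\mu_\omega$ belong to $\mathcal K_\alpha$. Their pairwise divergences are at most $Cn^2\epsilon^2\le Cc_0^2k^2$. The Varshamov--Gilbert bound supplies $e^{ck^2}$ matrices that differ pairwise in at least $k^2/16$ entries. By Fano's inequality \citep[Chapter 2]{Ts}, for small $c_0$ it suffices to show that $W(\mu_\omega,\mu_{\omega'})\ge c\epsilon$ for each such pair.

Put $s=(\omega-\omega')/2$ and, for any labels $z$,
\[
\Lambda(A,z)=\sum_{i<j}s_{z_iz_j}\{A_{ij}-\kappa_0(x_{z_i},x_{z_j})\}.
\]
Because $\alpha>1$, we have $k^2\log n=o(n)$ and $\epsilon=o(1/k)$. Under either model, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] Every $D_i$ is within $n/(24k)$ of $D_0+nx_{z_i^0}/6$, where $D_0=n/3+\sum_jx_{z_j^0}/6$. This follows from Hoeffding's inequality.
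\item[(ii)] For all $z$, $|\Lambda(A,z)-\Lambda(A,z^0)|\le C(n/k)\sum_i|z_i-z_i^0|$. The expected difference obeys this bound because $\kappa_0$ is Lipschitz and $\epsilon\le1/k$. If $z$ and $z^0$ differ at $m$ nodes, the centered difference has at most $mn$ terms. It exceeds $mn/k$ in absolute value with probability at most $2e^{-mn/(2k^2)}$. Sum over the at most $(nk)^m$ choices of $z$ and over $m\ge1$.
\item[(iii)] $\Lambda(A,z^0)$ is within $o(\epsilon n^2)$ of its mean, since its variance is at most $N$ and $\epsilon n\to\infty$.
\end{enumerate}
The means in (iii) under the two models differ by $2\epsilon\sum_{i<j}s_{z_i^0z_j^0}^2\ge c\epsilon n^2$.

Let $A$ and $B$ satisfy (i)--(iii) for their respective models. For any permutation $\sigma$, put $z_i=z^0_{\sigma(i)}$. By (i),
\[
2\,\Ham(A,B^\sigma)\ge\sum_i|D_i(A)-D_{\sigma(i)}(B)|\ge\frac n{12k}\sum_i|z_i-z_i^0|.
\]
Since $\Lambda(B^\sigma,z)=\Lambda(B,z^0)$, properties (ii) and (iii) give
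\[
c\epsilon n^2\le|\Lambda(A,z^0)-\Lambda(A,z)|+|\Lambda(A,z)-\Lambda(B^\sigma,z)|\le C\,\Ham(A,B^\sigma).
\]
Thus $d_{GM}(A,B)\ge c\epsilon$ with probability $1-o(1)$ under every coupling, as required. $\square$

\subsection*{Theorem \ref{thm:rdpg}}

For the upper bound, let $P^\circ$ be the Gram matrix of the positions. It agrees with $P$ off the diagonal. At most $C$ positions can have norm above $2$, since two such vectors with inner product at most $0.95$ must be separated by a fixed angle. Set their rows and columns in $P^\circ$ to zero. The resulting matrix has rank at most two, and $\E\|A-P^\circ\|_{\rm op}\le C\sqrt n$. The best rank-two approximation $\hat P$ of $A$ therefore satisfies
\[
\E\|\hat P-P\|_F\le4\E\|A-P^\circ\|_{\rm op}+\|P^\circ-P\|_F\le C\sqrt n.
\]
Truncate its entries to $[0,1]$ and simulate from it. By F1 and Cauchy--Schwarz, the risk is $O(n^{-1/2})$.

For the lower bound, place $n_0=\lfloor n/3\rfloor$ \emph{anchor} nodes at each of $u_1=(0.8,0.2)$ and $u_2=(0.2,0.6)$. All other nodes lie in the disc $\mathcal B$ of radius $0.01$ about $(0.2,0.2)$. Outside an event of probability $Ce^{-cn}$, the values $D_i/n$ in these three groups are within $0.02$ of $0.39$, $0.28$ and $0.15$, respectively. For $l=1,2$, choose a Lipschitz function $h_l$ with values in $[0,1]$ that equals one on the range of anchor group $l$ and zero on the other two ranges. Define
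\[
Y_i=\Big(\sum_jA_{ij}h_1(D_j/n),\ \sum_jA_{ij}h_2(D_j/n)\Big).
\]
Flipping one edge moves these $n$ vectors by a total distance of at most $C$. Outside the exceptional event, $Y_i$ equals the vector $Y_i^0$ counting the neighbors of $i$ in the two anchor groups. For a non-anchor at $x$, this vector has mean $n_0(\langle x,u_1\rangle,\langle x,u_2\rangle)$ and total variance at most $n$.

Fix a small $c_0\le1$ and let $r=8\sqrt n/c_0$. The image of $\mathcal B$ under the mean map contains $M=\lfloor c_1n\rfloor$ disjoint discs of radius $4r$, for some $0<c_1\le1/3$ depending on $c_0$. Call their centers $y_k$. In model $\omega$, place the $k$th non-anchor so that its mean vector is $y_k+\omega_k(c_0\sqrt n,0)$, for $k\le M$. Put the remaining non-anchors at the center of $\mathcal B$. Flipping $\omega_k$ moves one position by $O(c_0n^{-1/2})$, so the divergence is at most $Cc_0^2\le1/2$.

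By Lipschitz extension, there is a $1$-Lipschitz function $\psi_k(y)$ that equals the first coordinate of $y-y_k$ within distance $2r$ of $y_k$ and vanishes outside disc $k$. Let $f_k=\sum_i\psi_k(Y_i)$. The supports are disjoint, so every signed sum of the $f_k$ is $C$-stable.

For the node $i$ moved by $\omega_k$,
\[
|\E\psi_k(Y_i^0)-\omega_kc_0\sqrt n|\le2\E\big\{\|Y_i^0-\E Y_i^0\|_2\,\one(\|Y_i^0-\E Y_i^0\|_2>r)\big\}\le\frac{2n}r=\frac{c_0\sqrt n}4.
\]
For every other non-anchor, the law of $Y_i^0$ does not depend on $\omega_k$. The vectors of the anchors miss all the discs except with exponentially small probability. Thus flipping $\omega_k$ changes the mean of $f_k$ by at least $c_0\sqrt n/2-o(1)$. By F8, $\risk(\mathcal D_2)\ge cM\sqrt n/N\ge cn^{-1/2}$. $\square$

\end{document}
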